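# Divergence of the nonparametric likelihood ratio for Gaussian mixtures under an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian linear model with a known design, unit noise variance and $n$ coefficients drawn independently from an unknown distribution. The columns of the design have length at most one, and the likelihood is maximized over all distributions on an interval $[-M,M]$ with $M\asymp\sqrt{\log n}$. We prove that, when all coefficients vanish, the nonparametric likelihood ratio statistic is $O(\sqrt{\log n}\,(\log\log n)^{3/2})$ with an exponential tail. The bound is uniform over designs, with no condition on rank, spectrum or correlations. The null mean is at least of order $\sqrt{\log n}$ if the columns have unit length, their correlations stay away from $\pm1$, and the Gram matrix has norm $n^{o(1)}$. We derive consequences for the power of the test. We also show that the maximum likelihood estimator is consistent for spherical random designs with only $n^{1-o(1)}$ rows.

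*Keywords:* convex order; dependent observations; empirical Bayes; Gaussian mixtures; likelihood ratio test; rate of divergence

## 1. Introduction

Let $X$ be a known $d\times n$ matrix whose columns satisfy $|x_j|\le1$. We call any such matrix a design. We observe
$$Y=X\beta+\xi,\qquad \xi\sim N(0,I_d),\qquad \beta_1,\dots,\beta_n\ \text{i.i.d. from } G,\tag{1.1}$$
with $\beta$ independent of $\xi$. The density of $Y$ is the Gaussian mixture $f_G(y)=\mathbb E\,\varphi(y-X\beta)$, where $\varphi$ is the standard normal density. Fix $a\ge1$, put $M=\sqrt{a\log n}$, and let $\mathscr G_n$ be the set of distributions on $[-M,M]$. The nonparametric likelihood ratio test (NPLRT) of $H_0:G=\delta_0$ rejects for large values of
$$\Lambda_n=\sup_{G\in\mathscr G_n}\log\frac{f_G(Y)}{\varphi(Y)}.\tag{1.2}$$
A maximizer is a nonparametric maximum likelihood estimator (NPMLE).

The design $X=I$ gives $n$ independent observations from a normal location mixture. In general, with $R=X^\top X=(\rho_{ij})$, the scores $X^\top Y$ are sufficient and have conditional law $N(R\beta,R)$. The model thus covers $z$-scores with any known correlation matrix, singular or not.

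The existing theory of (1.2) concerns independent observations. Hartigan [11] found that the statistic diverges when the means are unbounded. Azaïs, Gassiat and Mercadier [2] obtained its limit when they are bounded. Jiang and Zhang [12] gave the upper bound $(\log n)^2$. In [13], which is our starting point, they reduced it to $\log n$ for support radius below $(\log n/\log 9)^{1/2}$, proved the lower bound $\sqrt{\log n}$, and asked where the rate lies. See [9, 21] for recent work on the independent case.

Under dependence, Hall and Jin [7] and Arias-Castro, Candès and Plan [1] studied higher criticism under decay or coherence conditions. Han and Zhang [8] studied a composite likelihood, and [4, 5, 16] treat estimation of $G$ in (1.1). We know of no earlier polylogarithmic bound on (1.2) for general $X$. The difficulty is that $\log f_G(Y)$ is neither a sum of independent terms nor concave in $G$.

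Throughout, $n\ge3$ and
$$L=\log n,\qquad q=\log L,\qquad r_n=L^{1/2}q^{3/2},\qquad U=3M,\qquad z_j=\langle x_j,y\rangle .$$
We write $P_G$ for the law of $Y$ and $\gamma$ for the standard Gaussian measure, which is the null law. For functions, $\|\cdot\|_p$ is the $L_p(\gamma)$ norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Constants $C$ may depend on $a$ but never on $d$ or $X$.

Our first result is a coarse discretization that serves all designs at once.

**Theorem 1.** *There is a set $\mathscr N$ of at most $e^{CL^2}$ distributions on $[-2M,2M]$, with means in $[-M,M]$, such that for every design*
$$\sup_{G\in\mathscr G_n}f_G\le2\max_{G\in\mathscr N}f_G\quad\text{on }\mathbb R^d.\tag{1.3}$$
*Hence, for any $G_0$ and $t\ge0$,*
$$P_{G_0}\Big\{\sup_{G\in\mathscr G_n}\log(f_G/f_{G_0})\ge CL^2+t\Big\}\le e^{-t}.$$
*Moreover, for every $\mathscr H\subset\mathscr G_n$, Borel set $E$ and integer $k\ge1$,*
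$$\int_E\sup_{G\in\mathscr H}f_G\le e^{CL^2}\Big\{\sup_{G\in\mathscr H}P_G\big(\operatorname{dist}(Y,E)\le3Mk\big)+(2/n)^k\Big\}.\tag{1.4}$$

Our main result, Theorem 2, replaces $L^2$ by $r_n$ when $G_0=\delta_0$, still for every design. Theorem 3 shows that the null mean is at least of order $\sqrt L$ for a broad class of designs that includes $X=I$. The worst-case rate of divergence is therefore $(\log n)^{1/2+o(1)}$. Up to the factor $(\log\log n)^{3/2}$, no dependence structure makes the statistic diverge faster than independence does.

Section 2 develops the convexity tools that take the place of independence. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats power and estimation, and Section 6 contains the remaining proofs.

## 2. Convexity of the score functions

All functions below grow at most exponentially. Define the seminorm
$$\|F\|_*=\inf_{v\in\mathbb R^d}\big\|F-\mathbb EF(\xi)-\langle v,\cdot\rangle\big\|_1 .$$

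**Lemma 1.** *Let $F$ and $H$ be convex on $\mathbb R^d$.*

(i) $\|F\|_*\le\|F+H\|_*$.

(ii) *If $\mathbb EF(\xi)=0$ and $\|F\|_1\le\eta$, then $\gamma(F\le-t)\le2e^{-t/(4\eta)}$ for $t\ge0$. Also, $\gamma(F\le-\|F\|_1/4)\ge2^{-10}$.*

Part (i) is derived from an inequality of Hargé [10]. Part (ii) is an elementary relative of the small deviation inequality of Paouris and Valettas [17]. Together they turn a pointwise comparison of second derivatives into an exponential lower-tail bound, whatever the correlations are.

Assume $X\neq0$. Put $w_u(z,\rho)=\exp(uz-u^2\rho/2)$ and
$$K_u(y)=u^{-2}\sum_{j=1}^n\{w_u(z_j,\rho_{jj})-1-uz_j\},\qquad \omega(u)=1+\|K_u\|_*,\tag{2.1}$$
with $K_0$ defined by continuity. The $j$th term of $K_u$ has second derivative $w_u(z_j,\rho_{jj})$ in $z_j$. For centered $G$, the score at $\delta_0$ in the direction of $G$ is
$$F_G(y)=\sum_{j=1}^n\int\{w_u(z_j,\rho_{jj})-1\}\,dG(u)=\int u^2K_u(y)\,dG(u).\tag{2.2}$$
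It is convex and has null mean zero.

Let $\mathscr C_\sigma$ be the set of centered distributions on $[-U,U]$ with variance at most $\sigma^2$. Lemmas 2–4 assume that
$$0<\sigma\le U,\qquad \sigma^2\|R\|_F\le L^9.\tag{2.3}$$
Section 3 reduces the general problem to this case. Lemmas 2–5 hold for all $n\ge n_0(a)$.

**Lemma 2.** (i) *The function $\kappa(u)=\log\omega(u)+u^2/2$ is even and convex. Its slopes on $[-5U,5U]$ are at most $CU$ in absolute value, so $\log\omega$ is $L$-Lipschitz there.*

(ii) *We have $\sigma^2\omega(0)\le2L^9$, and $\omega(u-b)\le L^{25}\omega(u)$ for $|u|\le2U$ and $|b|\le2\sigma$.*

(iii) *For $G\in\mathscr C_\sigma$, $\int u^2\omega\,dG\le L^2(1+\|F_G\|_1)$.*

The next lemma shows that a large score forces strong separation from the null.

**Lemma 3.** *There is an absolute constant $c_1$ with the following property. If $G\in\mathscr C_\sigma$ and $\|F_G\|_1>L^{c_1}$, then $B_G=\{F_G\le-\|F_G\|_1/4\}$ satisfies*
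$$\gamma(B_G)\ge2^{-10},\qquad P_G\{\operatorname{dist}(Y,B_G)\le2L^2\}\le e^{-L^5}.$$

We call $G\in\mathscr C_\sigma$ *far* if $\|F_G\|_1>L^{c_1}$ and *near* otherwise. The densities of the near distributions can be dominated by a small family.

**Lemma 4.** *For any set $\mathscr C$ of near distributions, there are a subset $\mathscr C^\sharp\subset\mathscr C$ with at most $e^{Cr_n}$ elements and a probability measure $\mu$ on $\mathbb R^d$ with the following property. For each $G\in\mathscr C$, some $G^\sharp\in\mathscr C^\sharp$ satisfies*
$$\int\big(f_G-e\,(f_{G^\sharp}*\mu)\big)_+\,dy\le e^{-L^5}.\tag{2.4}$$

This is the central step. The distributions $G$ and $G^\sharp$ agree only up to a negative power of $L$, which keeps $\mathscr C^\sharp$ small. Adding a faint independent signal with law $\mu$ makes the approximation error convex. Lemma 1 then improves the polynomial accuracy in $L$ to the exponentially small remainder in (2.4).

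## 3. Upper bound for an arbitrary design

**Theorem 2.** *There is a constant $C$, depending only on $a$, such that for every design and all $t\ge0$,*
$$P_{\delta_0}\Big\{\Lambda_n\ge C\big(\sqrt{\log n}\,(\log\log n)^{3/2}+t\big)\Big\}\le e^{-t}.$$

Large eigenvalues of the design are handled by a small-ball estimate.

**Lemma 5.** *Let $G$ be centered and supported on $[-U,U]$, and let $v_1,\dots,v_n$ be vectors with $|v_j|^2\le L^{-6}$. Then, for every $y$,*
$$\mathbb E\exp\Big(-\tfrac12\Big|y-\sum_j\beta_jv_j\Big|^2\Big)\le\det\Big(I+\tfrac23\operatorname{Var}(G)\sum_jv_jv_j^\top\Big)^{-1/2}+e^{-L^4}.$$

We also use two standard inequalities [14, 15]. For a positive semidefinite matrix $\Theta$ and a Borel set $B$,
$$\gamma\{y^\top\Theta y>\operatorname{tr}\Theta+2\|\Theta\|_F\sqrt t+2\|\Theta\|t\}\le e^{-t},\qquad
\gamma\{\operatorname{dist}(y,B)>t\}\le\frac{e^{-t^2/4}}{\gamma(B)}.\tag{3.1}$$

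**Proof of Theorem 2.** By Theorem 1, we may assume that $n$ is large and $t\le L^2$. Put $t_1=t+r_n\le2L^2$.

*Reduction to a finite centered family.* Let $\Pi$ be the projection orthogonal to $X\mathbf 1$. For every $s\in\mathbb R^d$,
$$\langle y,s\rangle-|s|^2/2\le|y-\Pi y|^2/2+\langle y,\Pi s\rangle-|\Pi s|^2/2 .$$
Replacing $X$ by $\Pi X$ therefore lowers $\Lambda_n$ by at most half a $\chi^2_1$ variable. So we assume $X\mathbf 1=0$, and $X\ne0$ since the zero design is trivial.

Now $f_G$ is unchanged by translations of $G$. By (1.3), it suffices to consider a family of at most $e^{CL^2}$ centered distributions on $[-U,U]$.

Divide this family into $O(L)$ groups, with variances in $(\sigma^2/2,\sigma^2]$ for $\sigma^2=U^2,U^2/2,\dots$. Stop at the first $\sigma^2\le1/n$, and let this last group contain all smaller variances too. For each group $\mathscr C$ we shall find a set $E$ with
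$$\gamma(E^c)\le2e^{-t_1},\qquad\int_E\max_{G\in\mathscr C}f_G\le e^{Ct_1}.\tag{3.2}$$
Markov's inequality then gives $\max_{\mathscr C}\log(f_G/\varphi)\le(C+1)t_1$ outside a set of null probability $3e^{-t_1}$. Since $Le^{-r_n}\to0$, a union bound over the groups proves the theorem.

Fix a group. Let $s_i$ be the eigenvalues of $\sigma^2XX^\top$, and put
$$J=\sum_i\min(s_i/L^7,1)^2 .$$
For the last group $\sum s_i\le1$. It therefore falls under Case 2 below with $D=0$, where no lower bound on the variance is used.

*Case 1: $J\ge L^3$.* In the eigenbasis of $XX^\top$, let $\Theta_0$ be diagonal with entries
$$\theta_i=(L^3/J)\,L^{-7}\min(s_i/L^7,1),$$
and let $\Theta=\Theta_0(I-\Theta_0)^{-1}$. Then $\|\Theta\|\le2L^{-7}$ and $\|\Theta\|_F\le2L^{-11/2}$. By (3.1), the set $E=\{y^\top\Theta y\le\operatorname{tr}\Theta+1\}$ has $\gamma(E^c)\le e^{-t_1}$.

Integrating out $\xi$ gives
$$\mathbb Ee^{-Y^\top\Theta Y/2}=\det(I+\Theta)^{-1/2}\,\mathbb Ee^{-|\Theta_0^{1/2}X\beta|^2/2}.$$
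We have $\log\det(I+\Theta)\ge\operatorname{tr}\Theta-\|\Theta\|_F^2/2$ and $\sum_i\min(\theta_is_i,1)\ge L^3$. Markov's inequality and Lemma 5 therefore give, for $G\in\mathscr C$,
$$P_G(E)\le2\Big\{\prod_i(1+\theta_is_i/3)^{-1/2}+e^{-L^4}\Big\}\le4e^{-L^3/8}.$$
Summing over $\mathscr C$ proves (3.2).

*Case 2: $J<L^3$.* Let $W$ be spanned by the eigenvectors with $s_i>L^7$, and let $\Pi_W$ be the projection on $W$. Then $D=\dim W<L^3$. Let $A$ multiply each of these eigenvectors by $(L/s_i)^{1/2}$ and act as the identity on $W^\perp$. Since $s_i\le U^2n$, we have $\det A\ge n^{-D}\ge e^{-L^4}$.

The design $X'=AX$ satisfies (2.3), because $\sigma^2\|X'X'^\top\|_F\le L^7\sqrt J$. Write $f_G'$ for its densities. Since $A$ is a contraction,
$$f_G(y)\le f_G'(Ay).\tag{3.3}$$

Classify the members of $\mathscr C$ as near or far for the design $X'$, and let
$$E=\{|\Pi_Wy|^2\le2D+3t_1\}\cap\bigcap_{G\text{ far}}\{\operatorname{dist}(y,B_G)\le L^2\}.$$
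By (3.1) and Lemma 3,
$$\gamma(E^c)\le e^{-t_1}+2^{10}e^{CL^2-L^4/4}\le2e^{-t_1}.$$
On $E$ we have $|Ay-y|\le|\Pi_Wy|\le L^2$, so $Ay$ lies within $2L^2$ of every $B_G$.

Apply (3.3), then Lemma 3 to the far members and Lemma 4 to the near ones. The change of variable $y\mapsto Ay$ in the error terms gives
$$\int_E\max_{\mathscr C}f_G\le\frac{|\mathscr C|\,e^{-L^5}}{\det A}+e\sum_{G\in\mathscr C^\sharp}\int_E(f_G'*\mu)(Ay)\,dy.\tag{3.4}$$
The first term is at most one.

In each remaining integral, keep only the constraint on $\Pi_Wy$ and integrate over $W^\perp$. The result is at most the volume of the ball $\{|\Pi_Wy|^2\le2D+3t_1\}$ in $W$, times the supremum of the $W$-marginal density of $f_G'*\mu$.

The volume is at most $(2\pi)^{D/2}e^{D+3t_1/2}$, since the ball has Gaussian measure at most one. Convolution with $\mu$ does not increase the supremum. By Lemma 5 with $v_j=\Pi_WAx_j$, the supremum is at most
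$$(2\pi)^{-D/2}\{(1+L/3)^{-D/2}+e^{-L^4}\}.$$
Each integral in (3.4) is thus at most $2e^{3t_1/2}$. As $|\mathscr C^\sharp|\le e^{Cr_n}$, (3.2) follows. □

**Remark 1.** The rate $r_n$ comes from Lemma 4. Its proof divides $[-U,U]$ into $O(\sqrt{L/q})$ intervals adapted to the design. On each interval it records $O(q)$ moments, using $O(q)$ bits per moment.

## 4. Lower bound

No divergent lower bound holds for all designs, because $2\Lambda_n$ is at most a $\chi^2$ variable with $\operatorname{rank}X$ degrees of freedom. The following theorem covers $X=I$, autoregressive correlations $\rho_{ij}=\rho^{|i-j|}$ with fixed $|\rho|<1$, and the random designs of Section 5.2. The choice of mixing distribution in its proof follows [13, Theorem 4].

**Theorem 3.** *Consider designs with $|x_j|=1$, $\|R\|=n^{o(1)}$ and $\max_{i\ne j}|\rho_{ij}|\le\bar\rho$ for a fixed $\bar\rho<1$. Then, under the null hypothesis, $\mathbb E\Lambda_n\ge c\sqrt{\log n}$ for all large $n$, where $c>0$ is an absolute constant.*

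**Proof of Theorem 3.** Let $u_1,\dots,u_m$ be the integers in $[\sqrt L/400,\sqrt L/200]$. Put
$$V_{jk}=n^{-1/2}e^{u_kz_j-u_k^2},\qquad \pi_k=\mathbb EV_{jk}=n^{-1/2}e^{-u_k^2/2},$$
$$S_k=\sum_j(V_{jk}-\pi_k),\qquad T_{kl}=\sum_{i\ne j}\rho_{ij}V_{ik}V_{jl}.$$
Gaussian concentration of $\max_j|z_j|$ shows that $V^*=\max_{j,k}V_{jk}$ satisfies $\|V^*\|_8\le n^{-0.492}$.

We have $|\sum_{i\ne j}\rho_{ij}|+\sum_{i\ne j}\rho_{ij}^2\le n^{1+o(1)}$. Hence, for $0\le s\le L$, both $\sum_{i\ne j}(e^{s\rho_{ij}}-1)$ and $\sum_{i\ne j}\rho_{ij}e^{s\rho_{ij}}$ are at most $n^{1+o(1)}e^{s\bar\rho}$ in absolute value. It follows that $\operatorname{Var}S_k\to1$ and $|\mathbb ET_{kl}|\le n^{-c'}$, uniformly in $k,l$, for some $c'=c'(\bar\rho)>0$.

Since $|\nabla T_{kl}|\le n^{1/2+o(1)}V^{*2}$, the Gaussian Poincaré inequality gives $\operatorname{Var}T_{kl}\le n^{-0.9}$. So there is an event $\mathcal E$, of probability tending to one, on which $V^*\le n^{-0.49}$ and $\sum_{k,l}u_ku_l|T_{kl}|\le1$.

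Chatterjee's inequality [3, Theorem 2.2] bounds the total variation distance from $S_k$ to the normal law with the same mean and variance by
$$C(\mathbb E|\nabla S_k|^4)^{1/4}(\mathbb E\|\nabla^2S_k\|^4)^{1/4}/\operatorname{Var}S_k\le n^{1/2+o(1)}\|V^*\|_4^2\to0 .$$
Thus $\mathbb E(S_k)_+1_{\mathcal E}\ge1/7$ for all $k$ when $n$ is large.

Let $G$ put mass $\tau\pi_k$ at each $u_k$ with $S_k>0$, and its remaining mass at zero, where $\tau=1/200$. Let $\mathcal L_j=\int w_u(z_j,1)\,dG$, and let $b_j$ be the mean of the tilted law $w_u(z_j,1)\,dG/\mathcal L_j$. Then
$$\mathcal L_j=1+\tau\sum_{k:S_k>0}(V_{jk}-\pi_k),\qquad b_j=\frac{\tau}{\mathcal L_j}\sum_{k:S_k>0}u_kV_{jk}.$$
Jensen's inequality under the product of the tilted laws gives
$$\Lambda_n\ge\sum_j\log\mathcal L_j-\sum_{i<j}\rho_{ij}b_ib_j .$$

On $\mathcal E$ we have $|\mathcal L_j-1|\le n^{-0.48}$. Dropping the denominators in the $b_j$ then changes the last sum by at most $n^{-0.4}$, so that sum is at most one. Also,
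$$\mathbb E\sum_j(\mathcal L_j-1)^2\le4\tau^2\sum_{k,l}e^{-(u_k-u_l)^2/2}\le12\tau^2m.$$
Using $\Lambda_n\ge0$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\mathbb E\Lambda_n\ge(\tau/7-12\tau^2)m-1$. Since $m\asymp\sqrt L$, the theorem follows. □

## 5. Discussion

### 5.1. Power

Fix a level $\alpha$, and let $c_n$ be the upper $\alpha$ quantile of $\Lambda_n$ under the null. Theorem 2 gives $c_n=O(r_n)=o(\log n)$. On $\{\Lambda_n\le c_n\}$ we have $f_G\le e^{c_n}\varphi$ for every $G\in\mathscr G_n$. So for any competing rejection region $E$,
$$P_G(\Lambda_n\le c_n)\le P_G(E^c)+e^{c_n}\gamma(E).$$

**Corollary 1.** *Take any sequence of designs and any alternatives $G_n\in\mathscr G_n$. Suppose some sequence of tests, which may depend on $G_n$, has size at most $n^{-\epsilon}$ for a fixed $\epsilon>0$ and power tending to one. Then the power of the level-$\alpha$ NPLRT tends to one.*

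This argument needs $c_n=o(\log n)$. A bound of order $\log n$ would not suffice.

### 5.2. Estimation with fewer observations than coefficients

As far as we know, earlier consistency theorems for the NPMLE in (1.1) require $d$ to be at least of order $n$ [4, 16]. Fan, Shen, Wang and Wu [5] reached sublinear $d$ by a method of moments, and proved a matching lower bound on the sample size. Inequality (1.4) shows that maximum likelihood also works with sublinear $d$.

**Theorem 4.** *Suppose that $|x_j|=1$, $\|R\|=n^{o(1)}$, and $n^{-1}\sum_{i,j}\rho_{ij}^k\ge n^{-o(1)}$ for each fixed odd $k$. Let $G_0\in\mathscr G_n$ be the true distribution, and let $\hat G\in\mathscr G_n$ be any estimator with $f_{\hat G}(Y)\ge f_{G_0}(Y)$. Then, for every fixed $k$ and $\epsilon>0$,*
$$P_{G_0}\Big\{\Big|\int u^k\,d(\hat G-G_0)\Big|>n^{-1/2+\epsilon}\Big\}\to0 .$$
*If $G_0$ is fixed and compactly supported, then $\hat G$ converges weakly to $G_0$ in probability.*

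For example, let the columns be independent and uniform on the unit sphere, with $d\ge n^{1-o(1)}$. Then $\|R\|=O_P(1+n/d)$, and $n^{-1}\sum\rho_{ij}^k=1+O_P(d^{-k/2})$ for odd $k$, so the theorem applies. Some condition on odd powers is needed: if the columns come in pairs $\pm x$, then $G$ and its reflection give the same law.

### 5.3. Open points

A factor $(\log\log n)^{3/2}$ separates Theorems 2 and 3, and we do not know whether any design requires it. We have not treated unrestricted support or an unknown noise level. Nor do we give an algorithm for the nonconcave problem (1.2). However, Theorem 2 also bounds every computable lower approximation of $\Lambda_n$, such as a mean-field variational objective maximized over $\mathscr G_n$.

## 6. Proofs

**Proof of Theorem 1.** Extend the definition of $f_G$ to finite positive measures $G$ by integrating against $G^{\otimes n}$. We first show that
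$$\varphi*G\le\varphi*G'\ \text{ on }\mathbb R\quad\Longrightarrow\quad f_G\le f_{G'}\ \text{ on }\mathbb R^d.\tag{6.1}$$
For $0<|x|\le1$, the function $u\mapsto\varphi(y-ux)$ is proportional to a normal density of variance $|x|^{-2}\ge1$. It is therefore a positive mixture of translates of the univariate $\varphi$. Hence
$$\int\varphi(y-ux)\,dG(u)\le\int\varphi(y-ux)\,dG'(u)\quad\text{for all }y.$$
For $x=0$, this follows by integrating the hypothesis. Replacing $G$ by $G'$ one coefficient at a time proves (6.1).

Next we match moments, as in [6, 20]. Let $H=n^{-2}(\delta_{2M}+\delta_{-2M})/2$. We claim that some subset of $\mathscr G_n$ with at most $e^{CL^2}$ elements contains, for each $G\in\mathscr G_n$, a member $G'$ with
$$|\varphi*G-\varphi*G'|\le\varphi*H\quad\text{on }\mathbb R.\tag{6.2}$$
At points $|s|\ge6M$ this is automatic, since $\varphi(|s|-M)\le e^{-9M^2/2}\varphi(|s|-2M)$. For $|s|\le6M$, the right side is at least $e^{-CL}$.

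The entire function $u\mapsto\varphi(s-u)$ is bounded by $e^{2M^2}$ on $|u|\le2M$. So its $k$th Taylor coefficient is at most $e^{2M^2}(2M)^{-k}$ in modulus. It suffices to match the moments $\int(u/M)^kdG$, $k\le CL$, to within $e^{-CL}$. This proves the claim.

By (6.1) and (6.2), $f_G\le f_{G'+H}\le f_{G+2H}$. Normalizing $G'+H$ costs a factor $(1+n^{-2})^n\le2$, which proves (1.3). The tail bound follows by Markov's inequality.

For (1.4), expand $(G+2H)^{\otimes n}$ according to the set of coordinates drawn from $H$. Sets of size above $k$ have total weight at most $e(2/n)^k$, and the other sets have total weight at most $e$. For the latter, redrawing those coordinates from $G$ moves $Y$ by at most $3Mk$. Thus
$$\int_Ef_{G'+H}\le e\,P_G\{\operatorname{dist}(Y,E)\le3Mk\}+e(2/n)^k .$$
Sum over those $G'$ that represent a member of $\mathscr H$. □

**Proof of Lemma 1.** (i) Hargé's theorem [10] implies the following. If $B$ is convex and $\mathbb E\,\xi1_B(\xi)=0$, then $\mathbb E\,H(\xi)1_B(\xi)\le\gamma(B)\,\mathbb EH(\xi)$ for every convex $H$.

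Assume that $F$ is not affine, and that $F$ and $H$ have mean zero. Let $F_0=F-\langle v,\cdot\rangle$ attain $\|F\|_*$, and put $B=\{F_0\le0\}$. Since $F_0$ is convex and takes negative values, $\{F_0=0\}$ has measure zero. Differentiating in $v$ gives $\mathbb E\,\xi\operatorname{sgn}F_0(\xi)=0$, so $\mathbb E\,\xi1_B=0$. For every $v'$, therefore,
$$\tfrac12\|F\|_*=-\mathbb EF_01_B\le-\mathbb E\,(F+H-\langle v',\cdot\rangle)1_B\le\tfrac12\|F+H-\langle v',\cdot\rangle\|_1 .$$

(ii) Marginals of log-concave functions are log-concave [19], so $p(s)=\gamma(F\le s)$ is log-concave. Markov's inequality gives $p(-2\eta)\le1/4$ and $p(2\eta)\ge3/4$. Hence $p(-t)\le\frac14\,3^{-(t-2\eta)/(4\eta)}$ for $t\ge2\eta$. This gives the first bound, which is trivial for $t<2\eta$.

With $\eta=\|F\|_1$, we now have $\mathbb EF_-=\eta/2$ and $\mathbb EF_-^2\le64\eta^2$. The Paley–Zygmund inequality gives the second bound. □

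**Proof of Lemma 2.** (i) For $\rho\le1$, the function $\tilde w_u=e^{u^2/2}w_u(z,\rho)$ is log-convex in $u$. So for $u=\theta u_1+(1-\theta)u_2$ and $s>0$,
$$\tilde w_u\le\theta s^{1-\theta}\tilde w_{u_1}+(1-\theta)s^{-\theta}\tilde w_{u_2}.$$
This compares second derivatives term by term in (2.1). Apply Lemma 1(i) and the triangle inequality, and optimize over $s$. It follows that $\kappa_0(u)=\log\|K_u\|_*+u^2/2$ is convex. It is even because $K_{-u}(y)=K_u(-y)$.

Taylor's formula for $\varphi$ shows that the $j$th term of $K_u$ has $L_1$ norm at most $\rho_{jj}/2$. Lemma 1(i) gives $\|K_0\|_*\ge\max_j\|z_j^2/2\|_*\ge c\operatorname{tr}R/n$ for an absolute $c>0$. Therefore
$$0\le\kappa_0(u)-\kappa_0(0)\le u^2/2+L+C.$$
By convexity, the slopes of $\kappa_0$ on $[-5U,5U]$ are $O(U)$. All these properties pass to $\kappa=\log(e^{\kappa_0}+e^{u^2/2})$.

(ii) The first bound follows from $\|K_0\|_2\le\|R\|_F$. If $\sigma\le1/L$, the second follows from (i).

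If $\sigma>1/L$, then $\|R\|_F\le L^{11}$. Let $|u|\le L$. The terms of $K_u$ with $\rho_{jj}>L^{-2}$ have total $L_1$ norm at most $L^2\|R\|_F^2$. The sum of the other terms has variance
$$u^{-4}\sum(e^{u^2\rho_{ij}}-1-u^2\rho_{ij})\le\|R\|_F^2,$$
because $u^2|\rho_{ij}|\le1$ for the indices involved. Hence $1\le\omega\le L^{25}$ on $[-L,L]$.

(iii) Let $I\subset[-U,U]$ be an interval of length at most $1/L$. Let $m$ and $\bar u$ be the mass and barycenter of $u^21_I\,dG$. Jensen's inequality gives $\int_Iu^2w_u\,dG\ge mw_{\bar u}/2$, so $F_G-mK_{\bar u}/2$ is convex. By Lemma 1(i) and the slope bound for $\kappa_0$,
$$\int_Iu^2\|K_u\|_*\,dG\le e\,m\|K_{\bar u}\|_*\le2e\|F_G\|_1 .$$
Sum over $O(UL)=o(L^2)$ intervals, and add $\int u^2dG\le U^2\le L^2$. □

**Proof of Lemma 3.** The bound on $\gamma(B_G)$ is Lemma 1(ii).

*Step 1: typical coefficients.* Let $h_j=\sum_{i<j}\rho_{ij}\beta_i$, so that
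$$|X\beta|^2=\sum_j\rho_{jj}\beta_j^2+2\sum_j\beta_jh_j.$$
We claim that, for an absolute constant $c_2$, the event
$$\Omega=\Big\{\max_j|h_j|\le L^{c_2},\ \Big|\sum_j\beta_jh_j\Big|\le L^{c_2},\ \sum_j\beta_j^2h_j^2\le L^{c_2}\Big\}$$
has probability at least $1-e^{-2L^5}$.

We use Bernstein's inequality for martingales in a Euclidean space [18]. If the increments have norm at most $b$ and their conditional second moments sum to at most $V$, then the norm exceeds $C(\sqrt{Vt}+bt)$ with probability at most $2e^{-t}$. Take $t=L^6$, and put $v=\operatorname{Var}(G)$.

Each $h_j$ has increments at most $U$ and variance at most $v\|R\|\le L^9$. The vector $\sqrt v\,(h_j)_j$ is a sum of independent centered vectors, one for each $\beta_i$. Their norms are at most $UL^{9/2}$, and their total variance is at most $v^2\|R\|_F^2\le L^{18}$. So $\max|h_j|$ and $v\sum h_j^2$ are bounded by fixed powers of $L$, except with probability $2(n+1)e^{-L^6}$.

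Stop the martingales $\sum\beta_jh_j$ and $\sum(\beta_j^2-v)h_j^2$ just before either bound fails. This is allowed because $h_j$ is predictable. Their increments and conditional variances are then bounded by powers of $L$. Two more applications of the inequality prove the claim.

*Step 2: a univariate inequality.* Let $G_1$ be centered on $[-U,U]$ with variance $v_1$. Fix $z\in\mathbb R$, and put $s=s(u)=uz-u^2/2$ and $\mathcal L=\int e^sdG_1$. For every law $Q_1$ with mean $b$, and $0<\lambda\le L^{-2}$, we show that
$$\int s\,dQ_1-\mathrm{KL}(Q_1\|G_1)+\lambda b^2/2\le\mathcal L-1+v_1^2,\tag{6.3}$$
where $\mathrm{KL}$ is the Kullback–Leibler divergence.

Let $dG_1^*=e^sdG_1/\mathcal L$, with mean $b^*$. The first two terms of (6.3) equal $\log\mathcal L-\mathrm{KL}(Q_1\|G_1^*)$. Pinsker's inequality gives $b^2\le4U^2\mathrm{KL}(Q_1\|G_1^*)+2b^{*2}$.

Put $g=e^s-1-s\ge0$. Then $|e^s-1|\le C(g+\sqrt g)$ and $\int g\,dG_1=\mathcal L-1+v_1/2$. Hence
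$$\mathcal L|b^*|=\Big|\int u(e^s-1)\,dG_1\Big|\le CU(|\mathcal L-1|+v_1).$$
Use this when $|\mathcal L-1|\le1/2$, and use $|b^*|\le U$ otherwise. In both cases $b^{*2}\le CU^2(\mathcal L-1-\log\mathcal L+v_1^2)$. Since $\lambda U^2\to0$, (6.3) follows.

*Step 3: the likelihood close to $B_G$.* Let $y'\in B_G$ and $|y-y'|\le2L^2$. Put
$$Z(y)=\mathbb E\,e^{\langle y,X\beta\rangle-|X\beta|^2/2}1_\Omega.$$
Let $Q$ be the law of $\beta$ tilted by this integrand, with marginals $Q_j$ and mean vector $b$. Then
$$\log Z(y)=\mathbb E_Q\{\langle y,X\beta\rangle-|X\beta|^2/2\}-\sum_j\mathrm{KL}(Q_j\|G)-\mathrm{KL}(Q\|\otimes_jQ_j).$$

Take $\lambda=L^{-c_2-2}$, and apply the chain rule to the last term. Bound its $j$th summand from below by the Donsker–Varadhan formula, with the test function $u\mapsto\log(1-\lambda uh_j)$. This gives
$$\begin{aligned}\mathrm{KL}(Q\|\otimes_jQ_j)&\ge\sum_j\mathbb E_Q\{\log(1-\lambda\beta_jh_j)-\log(1-\lambda b_jh_j)\}\\
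&\ge-1+\lambda\sum_{i<j}\rho_{ij}b_ib_j=-1+\frac\lambda2\Big(|Xb|^2-\sum_j\rho_{jj}b_j^2\Big).\end{aligned}$$
Here we used the definition of $\Omega$, and $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$.

Now $\langle y-y',Xb\rangle-\lambda|Xb|^2/2\le2L^4/\lambda$. For each $x_j\ne0$, apply (6.3) to the laws of $|x_j|\beta_j$ under $G$ and $Q_j$, with $z=\langle x_j,y'\rangle/|x_j|$. Zero columns contribute only nonpositive terms. We obtain
$$\log Z(y)\le F_G(y')+v^2\|R\|_F^2+2L^4/\lambda+L^{c_2}+1 .$$
Since $F_G(y')\le-L^{c_1}/4$, the right side is at most $-2L^5$ when $c_1$ is a large absolute constant. Finally, the probability to be bounded is at most $P(\Omega^c)$ plus the supremum of $Z(y)$ over these $y$. □

**Proof of Lemma 4.** By Lemma 2(iii), $\int u^2\omega\,dG\le L^{c_1+3}$ for $G\in\mathscr C$.

*Step 1: local moments.* We construct $\mathscr C^\sharp$ so that each $G$ has a representative $G^\sharp$ with
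$$\Big|\int(u-b)^2w_u(z,\rho)\,d(G^\sharp-G)(u)\Big|\le L^{-36}\max_{|u|\le2U}\frac{w_u(z,\rho)}{\omega(u)}\tag{6.4}$$
for all $z\in\mathbb R$, $\rho\in[0,1]$ and $|b|\le2U$. Write $\mathcal M$ for the maximum on the right.

Divide $(1/L,U]$ into $O(U/\sqrt q)$ equal intervals of length at most $\sqrt q$. Bisect an interval with center $u_I$ and length $\ell_I$ whenever
$$\ell_I\{\kappa'(u_I+\ell_I)-\kappa'(u_I-\ell_I)\}>q,$$
where $\kappa'$ is the right derivative, and repeat. Within one generation the doubled intervals overlap at most three times. By Lemma 2(i), at most $C2^{-i}U/\sqrt q$ intervals are bisected in generation $i$. The process thus ends with $O(U/\sqrt q)$ intervals. Treat $[-U,-1/L)$ by reflection.

For each final interval $I$, there is an affine function $l_I$ with $|\log\omega-l_I|\le q$ on $|u-u_I|\le\ell_I$. Define
$$m_{I,k}(G)=\int_I\{(u-u_I)/\ell_I\}^ke^{l_I(u)}\,dG(u),\qquad k\ge0 .$$
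For the central interval $I_0=[-1/L,1/L]$, define
$$m_{I_0,k}(G)=\omega(0)\int_{I_0}(uL/2)^k\,d(G-\delta_0)(u).$$

All these moments are at most $2^{-k}L^{c_3}$ in absolute value, for an absolute constant $c_3$. For $I\ne I_0$, this follows from $\int_I\omega\,dG\le L^2\int u^2\omega\,dG$. For $I_0$, we have $|m_{I_0,k}|\le2^{-k}L^2\sigma^2\omega(0)$, and Lemma 2(ii) applies. When $k=0,1$, the last bound is obtained by passing to $I_0^c$, since $G-\delta_0$ has mass and mean zero.

For complex $u$, $|w_u|\le w_{\operatorname{Re}u}\,e^{(\operatorname{Im}u)^2/2}$. Hence $(u-b)^2w_ue^{-l_I(u)}$ is bounded by $L^4\mathcal M$ on the disc $|u-u_I|\le\ell_I$. The same bound holds for $(u-b)^2w_u/\omega(0)$ on $|u|\le2/L$. By Cauchy's estimates, the left side of (6.4) is at most
$$L^4\mathcal M\sum_{I,k}|m_{I,k}(G^\sharp)-m_{I,k}(G)| .$$

So (6.4) holds if the moments with $k\le Cq$ agree to within $L^{-C}$. Partition the range of these moments into cubes of side $L^{-C}$, and keep one member of $\mathscr C$ from each occupied cube. The logarithm of the number of cubes is $O(Uq^{-1/2}\cdot q\cdot q)=O(r_n)$.

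*Step 2: a convex envelope.* Let $\Gamma$ be the set of odd multiples of $1/(2L)$ in $[-5U,5U]$, so that $|\Gamma|\le L^2$. Put
$$\bar w(z,\rho)=L^{-10}\sum_{u\in\Gamma}\frac{w_u(z,\rho)}{\omega(u)},\qquad \bar F=L^{-10}\sum_{u\in\Gamma}\frac{K_u}{\omega(u)}.$$
Then $\|\bar F\|_*\le L^{-8}$, and the $j$th term of $\bar F$ has second derivative $\bar w(z_j,\rho_{jj})$.

For $|u|\le4U$, the value $w_u$ is at most twice the larger of its values at the two adjacent points of $\Gamma$. By Lemma 2(i), $w_u\le CL^{10}\omega(u)\bar w$. Also $w_{u-b}(z,\rho)=w_{-b}(z,\rho)\,w_u(z+b\rho,\rho)$. Together with (6.4) and Lemma 2(ii), these facts give
$$\Big|\int(u-b)^2w_{u-b}(z,\rho)\,d(G^\sharp-G)(u)\Big|\le CL^{-1}\bar w(z,\rho)\le\tfrac12\bar w(z,\rho),\qquad|b|\le2\sigma.\tag{6.5}$$

*Step 3: interpolation.* Let $\mu_t$ be the law at time $t$ of the compound Poisson process that jumps by $ux_j$ at rate $L^{-10}/\{u^2\omega(u)\}$, for each $u\in\Gamma$ and each $j$. Set $\mu=\mu_1$. Since $\Gamma$ and $\omega$ are symmetric,
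$$\partial_t(\varphi*\mu_t)=(\varphi\bar F)*\mu_t .$$

Let $G_t=(1-t)G+tG^\sharp$ and $p_t=f_{G_t}*\mu_t$. Chebyshev's inequality gives $\alpha_t:=G_t([-2\sigma,2\sigma])\ge3/4$.

When the $j$th factor of $G_t^{\otimes n}$ is differentiated, the resulting term no longer involves $\beta_j$. We may therefore multiply it by $1\{|\beta_j|\le2\sigma\}/\alpha_t$ without changing its expectation. This yields
$$\partial_tp_t(y)=\mathbb E\,(\varphi\Psi_\beta)(y-X\beta-S),\tag{6.6}$$
where $\beta\sim G_t^{\otimes n}$ and $S\sim\mu_t$ are independent, and
$$\Psi_\beta(y)=\bar F(y)+\frac1{\alpha_t}\sum_{j:|\beta_j|\le2\sigma}\int w_{u-\beta_j}(z_j,\rho_{jj})\,d(G^\sharp-G)(u).$$

Fix $\beta$. By (6.5), both $\Psi_\beta$ and $2\bar F-\Psi_\beta$ are convex. Lemma 1(i) gives $\|\Psi_\beta\|_*\le2L^{-8}$. Since $G^\sharp-G$ has mass and mean zero, $\Psi_\beta$ is orthogonal in $L_2(\gamma)$ to all affine functions. Also $\|\Psi_\beta\|_2\le e^{CL}$, because $\|w_u(z_j,\rho_{jj})\|_2\le e^{u^2/2}$.

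Write $\Psi_\beta=\Psi_0+\langle v,\cdot\rangle$ with $\|\Psi_0\|_1=\|\Psi_\beta\|_*$. If $v\ne0$, put $\zeta=\langle v,\xi\rangle/|v|$. Orthogonality gives $|v|=-\mathbb E\Psi_0(\xi)\zeta$. Splitting this expectation at $|\zeta|=L$, we find
$$|v|\le L\|\Psi_0\|_1+e^{-L^2/5}(\|\Psi_\beta\|_2+|v|).$$
Hence $\|\Psi_\beta\|_1\le L^{-6}$. Lemma 1(ii) now gives $\mathbb E(\Psi_\beta(\xi)+1)_-\le e^{-L^6/4}$ for every $\beta$.

By (6.6), $\partial_tp_t\ge-p_t-\varepsilon_t$ for a function $\varepsilon_t\ge0$ with $\int\varepsilon_t\,dy\le e^{-L^6/4}$. Integrating $\partial_t(e^tp_t)$ over $[0,1]$ gives
$$p_0\le e\,p_1+e\int_0^1\varepsilon_t\,dt,$$
which implies (2.4). □

**Proof of Lemma 5.** Let $\phi$ be the characteristic function of $G$, and let $g$ be a standard normal vector. Since $e^{-|x|^2/2}=\mathbb Ee^{i\langle g,x\rangle}$, the left side is at most $\mathbb E\prod_j|\phi(\langle g,v_j\rangle)|$.

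Taylor's formula gives $|\phi(s)|\le\exp\{-\operatorname{Var}(G)s^2/3\}$ for $|s|\le1/U$. The probability that some $|\langle g,v_j\rangle|$ exceeds $1/U$ is at most $2n\exp\{-L^6/(2U^2)\}\le e^{-L^4}$. On the complementary event, the Gaussian integral gives the determinant. □

**Proof of Theorem 4.** Put $\tau=M\|R\|^{1/2}=n^{o(1)}$. Let $h$ be convex and 1-Lipschitz on $\mathbb R^d$, and write $\bar h(G)=\int hf_G$. Gaussian concentration in $\xi$ and Talagrand's convex concentration inequality in $\beta$ [15] give
$$P_G\{|h(Y)-\bar h(G)|\ge s\}\le Ce^{-s^2/(C\tau^2)},\qquad G\in\mathscr G_n.$$
Apply (1.4) with $k=\lceil L^2\rceil$ and
$$E=\{|h-\bar h(G_0)|\le\tau L^3\},\qquad\mathscr H=\{G:|\bar h(G)-\bar h(G_0)|>3\tau L^3\}.$$
It gives $P_{G_0}(Y\in E,\hat G\in\mathscr H)\le\int_E\sup_{\mathscr H}f_G\to0$. Since $P_{G_0}(E)\to1$, with probability tending to one
$$|\bar h(\hat G)-\bar h(G_0)|\le n^{o(1)}.\tag{6.7}$$

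Let $\kappa_l(G)$ be the $l$th cumulant of $G$, and put $a_l=n^{-1}\sum_{i,j}\rho_{ij}^l$. Then $a_l\ge n^{-o(1)}$ for every $l$, because $a_l\ge1$ for even $l$. Taking $h(y)=\langle X\mathbf 1,y\rangle/|X\mathbf 1|$ in (6.7) gives
$$|\kappa_1(\hat G)-\kappa_1(G_0)|\,|X\mathbf 1|\le n^{o(1)}.\tag{6.8}$$
Since $|X\mathbf 1|^2=na_1$, this settles the first moment.

Now let $k\ge2$. Let $g(z)=z^k$ on $|z|\le\tau L$, continued along its tangents outside that interval. The function
$$y\mapsto n^{-1}\sum_jg\big(\langle x_j,y-\kappa_1(G_0)X\mathbf 1\rangle\big)$$
is a difference of two convex functions with Lipschitz constants at most $n^{-1/2+o(1)}$.

Under $P_G$, the variable $Z_j=\langle x_j,Y-\kappa_1(G)X\mathbf 1\rangle$ is centered and sub-Gaussian with variance proxy at most $2\tau^2$. Hence $\mathbb Eg(Z_j)=\mathbb EZ_j^k+o(1/n)$, uniformly in $G$. By (6.7) and (6.8), the values of $n^{-1}\sum_j\mathbb EZ_j^k$ at $G=\hat G$ and $G=G_0$ differ by at most $n^{-1/2+o(1)}$.

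For $l\ge2$, the $l$th cumulant of $Z_j$ is $\kappa_l(G)\sum_i\rho_{ij}^l+1\{l=2\}$, and $|\sum_i\rho_{ij}^l|\le\|R\|$. So $n^{-1}\sum_j\mathbb EZ_j^k$ equals $a_k\kappa_k(G)$ plus a polynomial in $\kappa_2(G),\dots,\kappa_{k-1}(G)$. Its coefficients and arguments are at most $n^{o(1)}$ in absolute value. Induction on $k$ gives $|\kappa_k(\hat G)-\kappa_k(G_0)|\le n^{-1/2+o(1)}$, and the same bound follows for moments. Weak convergence follows because a compactly supported law is determined by its moments. □

## References

[1] Arias-Castro, E., Candès, E.J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* **39** 2533–2556.

[2] Azaïs, J.-M., Gassiat, É. and Mercadier, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. *ESAIM Probab. Stat.* **13** 301–327.

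[3] Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143** 1–40.

[4] Fan, Z., Guan, L., Shen, Y. and Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

[5] Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

[6] Ghosal, S. and van der Vaart, A.W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

[7] Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38** 1686–1732.

[8] Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

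[9] Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

[10] Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* **130** 415–440.

[11] Hartigan, J.A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II* 807–810. Belmont, CA: Wadsworth.

[12] Jiang, W. and Zhang, C.-H. (2016). Generalized likelihood ratio test for normal mixtures. *Statist. Sinica* **26** 955–978.

[13] Jiang, W. and Zhang, C.-H. (2019). Rate of divergence of the nonparametric likelihood ratio test for Gaussian mixtures. *Bernoulli* **25** 3400–3420.

[14] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

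[15] Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. Providence, RI: Amer. Math. Soc.

[16] Mukherjee, S., Sen, B. and Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

[17] Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* **46** 1441–1454.

[18] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

[19] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

[20] Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19** 1297–1318.

[21] Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.
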